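# Parameters, Pools and Privacy: The Exact Membership Advantage Against Overparameterized Regression with Many Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Mason, Javadi and Baraniuk computed the optimal membership inference advantage against minimum-norm Gaussian linear regression for an adversary who holds one unlabeled candidate record. We solve the problem for a *pool* of unlabeled candidates, of any size from one record to a multiple of the training set size. The optimal advantage converges to an explicit value determined by a one-dimensional maximization, and every pool of linear size strictly improves on a single candidate. The formula holds in their model when the data dimension is much larger than the sample size, and in any dimension when the adversary knows the data distribution. In the first case, we prove that the advantage strictly increases with the number of parameters once that number is at least twice the sample size. For large pools that cover most of the training set, we find a sharp threshold in the number of parameters. Below it the pool is useless, and above it the advantage tends to one.

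## 1 Introduction

A *membership inference* (MI) attack tries to decide whether a given record was used to train a model [3, 4]. Tan et al. [1, Theorem 3.2] linked this risk to overparameterization. They showed that the prediction of a minimum-norm interpolator is asymptotically Gaussian, with one variance on training points and another on fresh points. This gives the best attack that uses one record and its prediction.

An attacker who holds a patient registry or a public corpus has many candidates at once. Their memberships are independent beforehand, but become dependent once the model is seen, because the fitted coefficients are a linear combination of the training inputs. Whatever part of the model the other candidates explain can be subtracted, and the target is easier to detect in the remainder. The difficulty is that the attacker does not know which of the other candidates are members.

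*We determine exactly how much a pool of unlabeled candidates of unknown membership helps, and how the answer depends on the number of parameters.*

**Related work.** Optimal attacks on a single record are likelihood ratio tests [1, 5], and their general limits are studied in [6]. The analysis of [1] was extended to logistic regression in [2], and [7] relates per-record vulnerability to leverage. These works consider one candidate at a time.

Pools appear in two closer works. Du et al. [8] formulate MI for a set of queries and exploit the dependence between memberships. Golbari et al. [9] attack neural networks by writing the weights as a combination of candidate gradients. The threat model and the intuition above are theirs. Neither paper computes the optimal advantage, and we know of no earlier formula for it.

Our variational formula has the replica-symmetric form known from random linear estimation [10, 11] and spiked matrices [12]. Those theorems do not directly apply, since the unknown coefficients here are functions of the design. We reduce the problem to a *negatively* spiked Wishart model, whose detection theory is studied in [14]. We then adapt Mourrat's Hamilton–Jacobi method [13]. Our threshold is analogous to the all-or-nothing phenomenon in sparse regression [15].

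**Contributions.**

1. We find the limiting optimal advantage for a pool, with matching attack and converse (Theorem 3.2).
2. In the model of [1] with large data dimension, we prove that this advantage strictly increases with the number of parameters beyond twice the sample size (Theorem 4.1).
3. We locate a sharp threshold in the number of parameters (Theorem 4.2).
4. In the model of [1] with any data dimension, we give a linear-time pool attack that strictly beats the optimum of [1] (Proposition 5.1).

## 2 The Membership Inference Problem with a Pool

Let $n,p,D,N$ be the numbers of training points, parameters, features and candidates. For $x\in\mathbb R^D$, write $x_p$ for its first $p$ coordinates and $x_{\bar p}$ for the rest. Fix $\sigma>0$ and $\pi\in(0,1)$.

**Experiment 1.**

1. Draw independent candidates $x_1,\dots,x_N\sim\mathcal N(0,I_D)$ and bits $m_1,\dots,m_N\sim\mathrm{Bernoulli}(\pi)$.
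2. Form the training set from the candidates with $m_i=1$, completed to size $n$ by fresh Gaussian points.
3. Give each training point $x$ the label $x^\top\beta+\mathcal N(0,\sigma^2)$. Compute $\hat\beta=X^\dagger y$, where $X\in\mathbb R^{n\times p}$ holds the first $p$ features.
4. The adversary sees $x_1,\dots,x_N$, may query the model, and guesses $m_1$.

The adversary is given no labels and no bits. Since $p$ queries determine $\hat\beta$, we treat $\hat\beta$ as known. When $N\ge p$, the predictions $\hat y_i=x_{i,p}^\top\hat\beta$ already determine it. We take limits with
$$p/n\to\gamma\in(1,\infty),\qquad N/n\to\alpha\ge0,\qquad \rho:=\pi\alpha<1 .$$
Thus $\rho$ is the fraction of the training set that lies in the pool. On the exponentially rare event $\sum m_i>n$, keep $n$ of the flagged candidates at random.

**Definition 2.1** (following [4]). The advantage of an adversary $\mathsf A$ is $\Pr(\mathsf A=1\mid m_1=1)-\Pr(\mathsf A=1\mid m_1=0)$. Its supremum over all adversaries is $\mathrm{Adv}_n^*$.

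We consider two settings.

- **Hidden setting.** As in [1], $\beta\sim\mathcal N(0,I_D/D)$ is unknown to the adversary. We assume $D/n\to\infty$. (The theoretical advantage curves in [1] use $D/n=10^4$.)
- **Known setting.** The vector $\beta$ is deterministic and known to the adversary, $D\ge p$ is arbitrary, $\|\beta_p\|\to r$ and $\|\beta_{\bar p}\|\to r'$.

## 3 Theoretical Results

### 3.1 Optimal Membership Inference via the Posterior

Let $\bar m_i$ be the conditional probability that $m_i=1$ given everything the adversary sees. The following fact is standard.

**Proposition 3.1.** *The adversary $\mathbf 1[\bar m_1>\pi]$ is optimal, and $\mathrm{Adv}^*_n=\mathbb E|\bar m_1-\pi|/(2\pi(1-\pi))$.*

*Proof.* The advantage of $\mathsf A$ is $\mathbb E[\mathsf A(\bar m_1-\pi)]/(\pi(1-\pi))$. Maximize pointwise and use $\mathbb E\bar m_1=\pi$. ∎

### 3.2 Linear Regression with Gaussian Data

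The limit is described by a scalar problem. In the hidden setting, take $r=r'=0$ below and replace $\sigma^2$ by $1+\sigma^2$. Put
$$\sigma_1^2=r^2+r'^2+\sigma^2,\qquad \sigma_0^2=\frac{r^2}{\gamma}+\frac{r'^2+\sigma^2}{\gamma-1}.$$
Let $M\sim\mathrm{Bernoulli}(\pi)$ and $V_1,\dots,V_4,Z\sim\mathcal N(0,1)$ be independent. Define a label and an out-of-sample prediction by
$$Y=rV_1+r'V_2+\sigma V_3,\qquad \hat Y=\tfrac r\gamma V_1+\sqrt{\sigma_0^2-r^2/\gamma^2}\,V_4,$$
and set
$$S=\big(V_1,\;V_2,\;MY+(1-M)\hat Y\big),\qquad G=\frac{M(Y-\hat Y)}{\sqrt{\mathbb E(Y-\hat Y)^2}},\qquad T_\lambda=\sqrt\lambda\,G+Z .$$
Here $S$ is what one candidate reveals on its own, and $T_\lambda$ is the evidence supplied by the rest of the pool.

Let $\varphi_\lambda=\Pr(M=1\mid S,T_\lambda)$. Let $\mathrm{Adv}(\lambda)$ be the total variation distance between the Gaussian laws of $(S,T_\lambda)$ given $M=1$ and given $M=0$. Finally, with $I$ denoting mutual information, define
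$$\Psi(\lambda)=\frac\gamma2\log\Big(1+\frac\lambda\gamma\Big)-\frac{(1-\rho)\lambda}2-\alpha\,I(G;T_\lambda\mid S),\qquad\lambda\ge0. \tag{1}$$

**Theorem 3.2.** *In either setting, suppose that $\Psi$ has a unique maximizer $\lambda^*$. Then $(m_1,\bar m_1)$ converges in law to $(M,\varphi_{\lambda^*})$, and*
$$\mathrm{Adv}_n^*\longrightarrow \mathrm{Adv}(\lambda^*).$$
*Moreover:*

1. *With the other parameters fixed, the maximizer is unique for all but countably many $\alpha$. For every $\alpha$, the limit points of $\mathrm{Adv}_n^*$ lie between the values of $\mathrm{Adv}$ at the smallest and largest maximizers.*
2. *If $\alpha=0$, then $\lambda^*=0$. If $\alpha>0$, then $\liminf\mathrm{Adv}_n^*>\mathrm{Adv}(0)$.*
3. *In the hidden setting, $\mathrm{Adv}(\lambda)=\mathrm{TV}\big(\mathcal N(0,I_2),\mathcal N(0,\mathrm{diag}(x_+,x_-))\big)$, where $x_+\ge x_-$ are the roots of*
$$x^2-(\gamma+\lambda)x+(\gamma+\lambda)(1-1/\gamma)=0. \tag{2}$$

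**Remark 3.3.** At $\lambda=0$ the roots of (2) are $1$ and $\gamma-1$. This is the formula of [1, Theorem 3.2] for $D/n\to\infty$. That formula therefore remains optimal for pools of size $o(n)$, and is strictly exceeded for every pool of linear size. In particular, the zero advantage found in [1] at $\gamma=2$ does not survive such a pool.

**Remark 3.4.** The quantity $\gamma+\lambda^*$ acts as an effective overparameterization ratio. In the hidden setting with $\pi\to1$, it tends to $(\gamma-\rho)/(1-\rho)$. This is the ratio left after deleting $\rho n$ known members and the $\rho n$ directions that they span.

The proof, in Appendix B, starts from $\hat\beta=X^\top a$ with $a=(XX^\top)^{-1}y$. For every direction $w$ orthogonal to $\hat\beta$, we have $a^\top Xw=0$. Along such directions the vector of candidate coordinates therefore has reduced variance in one hidden direction of $\mathbb R^N$, and that direction is supported on the members. Formula (1) measures how well it can be estimated.

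## 4 The Effect of the Number of Parameters

### 4.1 More Parameters, More Leakage

Increasing $\gamma$ changes both the scalar problem and the maximizer of (1), and the maximizer may jump. The tradeoff identified in [1] nevertheless holds for every pool.

**Theorem 4.1.** *In the hidden setting, fix $\pi$ and $\alpha>0$, and let $\lambda^*(\gamma)$ be any maximizer of (1). Then $\mathrm{Adv}(\lambda^*(\gamma))$ is strictly increasing on $\gamma\in[2,\infty)$. The ratio $(\gamma+\lambda^*)/\gamma$ is nondecreasing there and tends to $1/(1-\rho)$.*

For large $\gamma$, a pool containing 90% of the training set thus multiplies the effective ratio by about ten.

### 4.2 A Sharp Threshold

Now suppose that the pool is much larger than the training set and contains almost all of it. The limits below are taken after $n\to\infty$.

**Theorem 4.2.** *In either setting, fix $\gamma$. Let $\pi\to0$ and $\rho\to1$ with $\log(1-\rho)/\log\pi\to c\in(0,\infty)$. For any maximizers $\lambda^*$,*
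$$\mathrm{Adv}(\lambda^*)\longrightarrow\begin{cases}\mathrm{Adv}(0)&\text{if }\gamma<1+2/c,\\ 1&\text{if }\gamma>1+2/c.\end{cases}$$
*If instead $\pi$ is fixed and $\rho\to1$, then $\mathrm{Adv}(\lambda^*)\to1$ for every $\gamma>1$.*

For example, take $\rho=1-\pi$ in the hidden setting. The limiting advantage jumps from about $0.17$ to $1$ as $p$ crosses $3n$. With one candidate, it approaches $1$ at large $\gamma$ only as $\gamma\to\infty$.

## 5 Hidden Coefficients in Any Dimension

When $\beta$ is hidden and $D$ is comparable to $n$, we do not obtain the exact limit. The known setting gives an upper bound, and a simple attack shows that the value in [1] is still exceeded.

**Proposition 5.1.** *Let $\beta\sim\mathcal N(0,I_D/D)$ be hidden, $p/D\to r^2\in[0,1]$ and $\alpha>0$. Define $\sigma_0,\sigma_1$ as in the known setting with $r'^2=1-r^2$. Assume $r\sigma_0\ne\sigma_1^2$, which holds whenever $\sigma_0\le\sigma_1$. Let $\Pi$ be the projection onto $\hat\beta^\perp$, and put*
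$$U=\frac1n\sum_{i>N/2}\hat y_i\,x_{i,p}^\top\Pi\,x_{1,p}.$$
*Some quadratic test on $(\hat y_1,U)$ has limiting advantage strictly greater than $\mathrm{TV}(\mathcal N(0,\sigma_0^2),\mathcal N(0,\sigma_1^2))$, the limit of the optimum in [1, Theorem 3.2].*

Computing $U$ takes $O(Np)$ operations.

## 6 Discussion and Conclusions

An audit that treats candidates separately can miss most of the leakage of an interpolating model, even if its test is optimal for each candidate alone. In Gaussian linear regression, the missing part is captured by the single number $\lambda^*$. Near the threshold of Theorem 4.2, a small change in model size decides whether the training set is exposed. Natural next steps are ridge regression and the best advantage attainable in polynomial time.

## Appendix A. Additional Discussions

### A.1 Limitations

Our results are asymptotic and concern isotropic Gaussian features. With hidden coefficients, the exact formula needs $D/n\to\infty$, where the fitted features carry a vanishing share of the signal. Monotonicity is proved only in that setting. The attack that attains $\mathrm{Adv}(\lambda^*)$ uses posterior expectations, and we do not claim that it is efficient.

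### A.2 Ethical Considerations

Pool attacks are already public [8, 9]. Knowing their exact power should help model owners avoid relying on audits that understate it.

## Appendix B. Proofs

Limits of random quantities are in probability. We write $\mathbb E_j=\mathbb E[\,\cdot\mid M=j]$. We repeatedly use the I-MMSE identity [16]: the derivative in $h$ of $I(V;\sqrt hV+Z)$ is half the minimum mean squared error of $V$, also in the presence of side information.

### B.1 Tools for Asymptotic Analysis

Throughout this subsection, $\alpha>0$, the law of $(M,G,S)$ is fixed, and $\bar\rho\in(\rho,1)$. Write $\nu_u=\mathcal N(0,I-uu^\top)$.

**The reference model $Q$.** Let $(m_i,g_i,s_i)_{i\le N}$ be independent copies of $(M,G,S)$. Let $u$ be the projection of $g/\sqrt n$ onto the ball of radius $\sqrt{\bar\rho}$. Given these, $A\in\mathbb R^{N\times d}$ has independent columns $A_j\sim\nu_u$, where $d/n\to t>0$. An extra variable $W$ is independent of everything else. The data are $(s,W,A)$. Outside an exponentially rare event, $u=g/\sqrt n$.

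The associated potential is
$$\Psi_{\alpha,t}(\lambda)=\tfrac t2\log(1+\lambda/t)-\tfrac\lambda2+\alpha\big(\tfrac{\pi\lambda}2-I(G;T_\lambda\mid S)\big),$$
so that $\Psi=\Psi_{\alpha,\gamma}$. With $\mathcal J(\lambda)=\mathbb E\big[\mathbb E[G\mid S,T_\lambda]^2\big]$,
$$2\Psi_{\alpha,t}'(\lambda)=\alpha\mathcal J(\lambda)-\frac{\lambda}{t+\lambda}. \tag{3}$$
We have $0<\mathcal J\le\pi$, because $\mathbb E[GS_3]=\pi\mathbb E_1[GY]>0$ and $\mathbb EG^2=\pi$. Hence maximizers exist, are positive, and satisfy $\lambda/(t+\lambda)=\alpha\mathcal J(\lambda)\le\rho$.

The coefficient of $\alpha$ in $\Psi_{\alpha,t}$ is strictly increasing in $\lambda$. So if $\alpha_1<\alpha_2$, every maximizer for $\alpha_1$ is at most every maximizer for $\alpha_2$. It follows that the maximizer is unique for all but countably many $\alpha$.

**Tame laws.** Call a sequence of laws $P$ of $(m,g,s,W,A)$ *tame* if $P(E_n)\to0$ whenever $Q(E_n)$ is exponentially small in $n$. Tameness is preserved when rows or columns are deleted. The inequality
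$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))} \tag{4}$$
shows that $\mathrm{KL}(P\|Q)=o(n)$ implies tameness.

Conversely, the event $\{dP/dQ>e^{\delta n}\}$, including any singular part, has $Q$-probability at most $e^{-\delta n}$. Condition a tame $P$ on its complement, with $\delta\to0$ slowly. This changes $P$ by $o(1)$ in total variation and makes $\mathrm{KL}(P\|Q)=o(n)$. We assume this bound in Lemmas B.1–B.3.

**Free energy.** Add the observations $\xi_h=\sqrt{hn}\,u+z$ and $\xi'=\sqrt\varepsilon\,m+z'$, with independent standard Gaussian vectors $z,z'$. Let $\mathcal G_{k,h}$ be generated by $(s,W,A_{\le k},\xi_h,\xi')$.

Let $\ell$ be the log-density under $P$ of $(A_{\le k},\xi_h,\xi')$ given $(s,W)$, relative to the standard Gaussian law. Put $F_n(k,h,\varepsilon)=\mathbb E_P\ell/n$. By I-MMSE,
$$\partial_hF_n=\tfrac12\mathbb E\|\mathbb E[u\mid\mathcal G_{k,h}]\|^2,\qquad\partial_\varepsilon F_n=\tfrac1{2n}\mathbb E\|\mathbb E[m\mid\mathcal G_{k,h}]\|^2. \tag{5}$$
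In particular, $F_n$ is convex in $h$ and convex in $\varepsilon$.

**Lemma B.1.** *Fix $h,\varepsilon\ge0$ and a sequence $k_n\le d$. There are constants $c_n$, not depending on $P$, such that $\mathbb E_P|\ell/n-c_n|\to0$.*

*Proof.* Let $\ell_Q$ be the same log-density under $Q$. Then $\ell-\ell_Q$ is a difference of two log-likelihood ratios between marginals of $P$ and $Q$. Each has $L^1(P)$ norm at most $\mathrm{KL}(P\|Q)+1$, so it suffices to treat $\ell_Q$.

Now $e^{\ell_Q}$ is the average, over $(m,g)$ drawn from $Q(\cdot\mid s)$, of the exponential of
$$-\frac k2\log(1-\|u\|^2)-\frac{\|A_{\le k}^\top u\|^2}{2(1-\|u\|^2)}+\sqrt{hn}\,\xi_h^\top u-\frac{hn}2\|u\|^2+\sqrt\varepsilon\,\xi'^\top m-\frac\varepsilon2\|m\|^2 .$$
In this average, $\log Q(m_i\mid s_i)$ has gradient $O(\|s_i\|)$ in $s_i$. Also, $g_i$ is $m_i$ times the sum of a linear function of $s_i$ and an independent Gaussian. Give $\omega=(s,A,\xi_h,\xi')$ the norm
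$$|\omega|=n^{-1/2}\big(\|s\|_F+\|A\|_{\rm op}+\|\xi_h\|+\|\xi'\|\big).$$
It follows that $|\ell_Q|/n\le C(1+|\omega|^2)$, and that $\ell_Q/n$ is Lipschitz on bounded sets, uniformly in $n$.

Under $Q$ and given $m$, write $A$ as $(I-uu^\top)^{1/2}$ times a standard Gaussian matrix. Then $\omega$ is a function of a standard Gaussian vector. Outside an exponentially rare set, this function is bounded and $O(n^{-1/2})$-Lipschitz. By Gaussian concentration, $\ell_Q/n$ is within any fixed $\delta$ of its conditional median, up to exponentially small probability.

That median depends only on $\sum m_i$. Changing $\eta n$ bits with the Gaussians fixed moves $\omega$ by $O(\sqrt\eta)$ with high probability, so it moves the median by $O(\sqrt\eta)+o(1)$. Hoeffding's inequality for $\sum m_i$ now gives bounded constants $c_n$ such that $Q(|\ell_Q/n-c_n|>\delta)$ is exponentially small for every $\delta>0$. By tameness, $\ell_Q/n-c_n\to0$ under $P$.

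Finally, Gaussian tails give $\mathbb E_Q\exp(cn(|\omega|^2-C)_+)\le2$ for suitable constants $c,C>0$. The entropy inequality then gives $\mathbb E_P(|\omega|^2-C)_+\to0$, which upgrades the convergence to $L^1$. ∎

**Lemma B.2.** *Suppose that $F_n(k_n,\cdot,\varepsilon)\to f$ pointwise along a subsequence, and let $h>0$. Let $u'$ be a posterior draw of $u$ given $\mathcal G_{k_n,h}$. Along that subsequence, the distance from $R=u^\top u'$ to $[2f'(h-),2f'(h+)]$ tends to zero.*

*Proof.* Put $H_h(w)=hn\,u^\top w+\sqrt{hn}\,z^\top w-hn\|w\|^2/2$, using the same $z$ for all $h$. The posterior average of $e^{H_{h'}(u')-H_h(u')}$ equals $e^{\ell(h')-\ell(h)}$. By Markov's inequality and Lemma B.1,
$$\big(H_{h'}(u')-H_h(u')\big)/n\le f(h')-f(h)+o_P(1).$$
The pairs $(\xi_h,u')$ and $(\xi_h,u)$ have the same law. Hence $\|u'\|^2\to\rho$ and $\xi_h^\top u'/\sqrt n\to\sqrt h\rho$. The second limit says that $z^\top u'/\sqrt n=\sqrt h(\rho-R)+o_P(1)$. The left side above is therefore
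$$\tfrac12(h'-h)R-\tfrac12(\sqrt{h'}-\sqrt h)^2(\rho-R)+o_P(1).$$
Let $h'$ approach $h$ from each side. ∎

Define $\psi(q)=-\frac12(q+\log(1-q))$ and, with $Z'$ another independent standard Gaussian,
$$f_0(h,\varepsilon)=\alpha\big[\tfrac\pi2(h+\varepsilon)-I(M,G;\,T_h,\sqrt\varepsilon M+Z'\mid S)\big].$$

**Lemma B.3.** *If $k_n/n\to\tau\in[0,t]$, then $F_n(k_n,h,\varepsilon)$ converges to*
$$f(\tau,h,\varepsilon)=\max_{0\le q\le\rho}\Big\{f_0\big(h+2\tau\psi'(q),\varepsilon\big)+\tau\big(\psi(q)-q\psi'(q)\big)\Big\}. \tag{6}$$
*For $\tau,h>0$, the one-sided derivatives $2\partial_h^\pm f$ are maximizers in (6). At $(t,0,0)$, the bracket equals $\Psi_{\alpha,t}(\lambda)$ with $\lambda=tq/(1-q)$.*

*Proof.* By Lemma B.1 we may take $P=Q$. Fix $\varepsilon$.

*Adding one column.* Let $\mu$ be the posterior of $u$ given $\mathcal G_{k,h}$, and put $\nu_\mu=\int\nu_w\,\mu(dw)$. The chain rule and convexity give
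$$n\big(F_n(k+1,h)-F_n(k,h)\big)=\mathbb E\,\mathrm{KL}(\nu_\mu\|\nu_0)\in[0,\psi(\bar\rho)]. \tag{7}$$
Suppose that $w^\top w'\to q$ for independent draws $w,w'$ from $\mu$, and let $v$ be the mean of $\mu$. Then also $w^\top v\to q$ and $\|v\|^2\to q$.

The densities $L_w=d\nu_w/d\nu_0$ are bounded by $(1-\bar\rho)^{-1/2}$. A Gaussian integral gives $\int L_wL_{w'}\,d\nu_0=(1-(w^\top w')^2)^{-1/2}$, as in [14]. Expanding the square shows that $\int L_w\,\mu(dw)-L_v\to0$ in $L^2(\nu_0)$. Since $x\log x$ is uniformly continuous on bounded intervals and $\mathrm{KL}(\nu_v\|\nu_0)=\psi(\|v\|^2)$, the quantity (7) tends to $\psi(q)$.

*The limiting equation.* By (5) and (7), every subsequence of $F_n(\lfloor\tau n\rfloor,h)$ has a further subsequence that converges locally uniformly. Its limit $\tilde f$ is Lipschitz and convex in $h$. Independence of the rows gives $\tilde f(0,\cdot)=f_0$, since the rare projection changes (5) only by $o(1)$. Lemma B.2 applies wherever $\partial_h\tilde f$ exists. Summing (7) and using bounded convergence, we obtain
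$$\partial_\tau\tilde f=\psi(2\partial_h\tilde f)\quad\text{almost everywhere.} \tag{8}$$

The function (6) is also Lipschitz, convex in $h$, and equal to $f_0$ at $\tau=0$. The $q$-derivative of its bracket is $\tau\psi''(q)(2\partial_hf_0-q)$, and $2\partial_hf_0\in[0,\rho]$. So every maximizer, even at an endpoint, satisfies $q=2\partial_hf_0$. The envelope theorem now gives the claim about $\partial_h^\pm f$ and shows that $f$ solves (8).

*Uniqueness* (as in [13]). Let $\Delta=|\tilde f-f|$. Almost everywhere, $\partial_\tau\Delta=b\,\partial_h\Delta$, where
$$b=\int_0^12\psi'\big(2\theta\,\partial_h\tilde f+2(1-\theta)\,\partial_hf\big)\,d\theta .$$
This function is nondecreasing in $h$ and takes values in some interval $[0,C]$. For any $h_0>Ct$, integration by parts gives $\frac d{d\tau}\int_0^{h_0-C\tau}\Delta\,dh\le0$. Hence $\Delta=0$. The last claim of the lemma follows by substitution. ∎

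Write $\mathrm{mse}(\lambda)=\mathbb E(M-\varphi_\lambda)^2$.

**Lemma B.4.** *Let $P$ be tame, and suppose that $\Psi_{\alpha,t}$ has a unique maximizer $\lambda$. Put $q=\lambda/(t+\lambda)$.*

1. *$\liminf N^{-1}\mathbb E\|m-\mathbb E[m\mid s,W,A]\|^2\ge\mathrm{mse}(\lambda)$.*
2. *There is a unit vector $e=e(s,W,A)$ with $e^\top u\to\sqrt q$.*

*Proof.* Both claims are stable under $o(1)$ changes in total variation, so assume $\mathrm{KL}(P\|Q)=o(n)$.

(1) By (5) and convexity,
$$\tfrac1{2n}\mathbb E\|\mathbb E[m\mid s,W,A]\|^2\le\big(F_n(d,0,\varepsilon)-F_n(d,0,0)\big)/\varepsilon.$$
Let $n\to\infty$ and then $\varepsilon\to0$. By Lemma B.3 and the envelope theorem, the right side tends to $\partial_\varepsilon f_0(\lambda,0)=\frac\alpha2\mathbb E\varphi_\lambda^2$. Since $\mathbb E\|m\|^2/N\to\pi$, the claim follows.

(2) Take $\varepsilon=0$ and $h=\eta^2$. Summing over $d-\eta n\le k<d$, the chain rule gives
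$$\sum_kI(A_{k+1};\xi_h\mid\mathcal G_{k,0})\le\frac{\eta^2n}2,\qquad\sum_k\mathbb E\,\mathrm{KL}\big(P(A_{k+1}\mid m,g,s,W,A_{\le k})\,\|\,\nu_u\big)=o(n).$$
Here $\mathcal G_{k,0}$ stands for the information in $(s,W,A_{\le k})$. Choose $k$ for which both summands are at most $\eta+o(1)$.

As $\eta\to0$, the maximizers in (6) at $(\tau,\eta^2,0)$ tend to $q$, uniformly for $\tau\in[t-\eta,t]$. Let $\eta\to0$ slowly with $n$. Then both summands vanish. By Lemmas B.2 and B.3, the inner product of two posterior draws given $\mathcal G_{k,h}$ tends to $q$.

Let $\mu_0$ and $\mu_h$ be the posteriors of $u$ given $\mathcal G_{k,0}$ and $\mathcal G_{k,h}$, and let $v$ be the mean of $\mu_h$. Then $\|v\|^2\to q$ and $u^\top v\to q$. The covariance of $\mu_h$ has squared Frobenius norm $\iint((w-v)^\top(w'-v))^2\,d\mu_h\,d\mu_h\to0$. Hence
$$(u-v)^\top b\to0\quad\text{for every $\mathcal G_{k,h}$-measurable vector $b$ with }\|b\|=O_P(1). \tag{9}$$

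It remains to recover $v$ without $\xi_h$. By Pinsker's inequality and the second summand, $\nu_{\mu_0}$ and $\nu_{\mu_h}$ are close to the laws of $A_{k+1}$ given $\mathcal G_{k,0}$ and $\mathcal G_{k,h}$. By the first summand, these two laws are close to each other. Thus $\mathbb E\,\mathrm{TV}(\nu_{\mu_0},\nu_{\mu_h})\to0$.

Under any mixture $\nu_\mu$, the function $x\mapsto(v^\top x)^2$ has mean $\|v\|^2-\int(v^\top w)^2\mu(dw)$ and second moment at most $3$. Therefore $v^\top\Sigma v\to q^2$, where $\Sigma=\int ww^\top\mu_0(dw)$. It follows that $\|\Sigma\|_{\rm op}\ge q-o_P(1)$.

Let $e$ be a top unit eigenvector of $\Sigma$. It is a function of the data. By (9),
$$\mathbb E(v^\top e)^2=\mathbb E(u^\top e)^2+o(1)=\mathbb E\|\Sigma\|_{\rm op}+o(1)\ge q-o(1).$$
Since $\|v\|^2\to q$, we get $\min_\pm\|v\mp\sqrt q\,e\|\to0$.

To fix the sign, let $\hat y$ be the third column of $s$. Tameness and (9) give $v^\top\hat y/\sqrt n\to\rho\,\mathbb E_1[GY]>0$. Orient $e$ so that $e^\top\hat y\ge0$. Then $\|v-\sqrt q\,e\|\to0$, and hence $e^\top u\to\sqrt q$. ∎

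The last tool turns an estimate of $u$ into evidence about other candidates. Split the rows into sets $\mathcal I$ and $\mathcal I^c$, with $|\mathcal I|/n\to\alpha'\in(0,\alpha)$. Split the columns into $K$ nearly equal blocks, with $K$ fixed.

**Lemma B.5.** *Let $P$ be tame. For each block $b$, let $e_b\in\mathbb R^{\mathcal I}$ be a unit vector that depends only on $s_{\mathcal I}$, $W$ and the columns of $A_{\mathcal I}$ outside $b$. Suppose that $e_b^\top u_{\mathcal I}\to\sqrt q$ for every $b$. Define*
$$\hat w_j=e_b^\top A_{\mathcal I,j}\quad(j\in b),\qquad T=-A_{\mathcal I^c}\hat w/\|\hat w\|.$$
*Then $\|\hat w\|^2/d\to1-q$. The empirical law of $(m_i,g_i,s_i,T_i)_{i\in\mathcal I^c}$ converges weakly to the law of $(M,G,S,T_\lambda)$, where $\lambda=tq/(1-q)$.*

*Proof.* Put $w=A_{\mathcal I}^\top u_{\mathcal I}$. Under $Q$, condition on $(m,g,s,W)$ and on the columns outside $b$. The pairs $(w_j,\hat w_j)_{j\in b}$ are then independent centered Gaussians with
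$$\mathrm{Var}\,\hat w_j=1-(e_b^\top u_{\mathcal I})^2,\qquad\mathrm{Cov}(w_j,\hat w_j)=(e_b^\top u_{\mathcal I})(1-\|u_{\mathcal I}\|^2).$$
Their empirical second moments concentrate exponentially. By tameness, $\|\hat w\|^2/d\to1-q$ and $w^\top\hat w/d\to\sqrt q(1-\pi\alpha')$ under $P$.

Next define $\zeta$ by
$$T=\frac{w^\top\hat w}{\|\hat w\|(1-\|u_{\mathcal I}\|^2)}\,u_{\mathcal I^c}+\zeta .$$
Under $P$, the first term is $(\sqrt\lambda+o_P(1))\,g_{\mathcal I^c}$. Under $Q$, given $(m,g,s,W,A_{\mathcal I})$, the vector $\zeta$ is centered Gaussian with covariance $I-u_{\mathcal I^c}u_{\mathcal I^c}^\top/(1-\|u_{\mathcal I}\|^2)$.

So $\zeta$ differs from an independent standard Gaussian vector along a single direction, by at most the absolute value of one standard Gaussian. Empirical averages of bounded Lipschitz functions of $(m_i,g_i,s_i,\zeta_i)$ therefore concentrate exponentially under $Q$, around their means for $(M,G,S,Z)$. Tameness transfers this to $P$. ∎

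### B.2 Proof of Theorem 3.2

We first put the regression data in the form of the reference model.

In the known setting, let $b_1=\beta_p/\|\beta_p\|$, or any fixed unit vector if $\beta_p=0$. For each point $x$, let $v_1=x_p^\top b_1$ and $v_2=x_{\bar p}^\top\beta_{\bar p}/\|\beta_{\bar p}\|$. If $\beta_{\bar p}$ is zero or empty, let $v_2$ be an independent standard Gaussian. In the hidden setting, use the definitions for $\beta=0$.

Let $d=p-2$. Let $O\in\mathbb R^{p\times d}$ be an orthonormal basis of $\{b_1,\hat\beta\}^\perp$, chosen as a function of $\hat\beta$. Set $s_i=(v_{1,i},v_{2,i},\hat y_i)$, and let $A$ have rows $x_{i,p}^\top O$. Let $W$ consist of $\hat\beta$ and the components of the $x_{i,\bar p}$ orthogonal to $\beta_{\bar p}$. Then $(s,W,A)$ is equivalent to the adversary's data.

With $a=(XX^\top)^{-1}y$ and $\hat a=a/\|a\|$, put $g_i=\sqrt n\,\hat a_i$ for members and $g_i=0$ otherwise.

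**Lemma B.6.** *For $\alpha>0$, the law $P$ of $(m,g,s,W,A)$ is tame in both settings, with $t=\gamma$.*

*Proof.* Steps 1–3 treat the known setting. There we let $Q$ give $W$ its true marginal law, noting that $W$ is independent of $m$. In this proof, $v_1,v_2\in\mathbb R^n$ collect the values on the training set.

*Step 1: inner products.* By the Marchenko–Pastur and Bai–Yin theorems [18],
$$\operatorname{tr}(XX^\top)^{-1}\to\frac1{\gamma-1},\qquad n\operatorname{tr}(XX^\top)^{-2}\to\frac\gamma{(\gamma-1)^3},\qquad\|(XX^\top)^{-1}\|_{\rm op}=O_P(1/n).$$
Given $XX^\top$, the vector $v_1$ is distributed as $(XX^\top)^{1/2}$ times $n$ coordinates of a uniform unit vector in $\mathbb R^p$. The vector $v_2$ and the label noise are independent Gaussians. Chebyshev's inequality for quadratic forms gives
$$a^\top(v_1,v_2,y)\to\Big(\frac r\gamma,\frac{r'}{\gamma-1},\sigma_0^2\Big),\qquad n\|a\|^2\to\frac{\gamma\sigma_0^2-r^2/\gamma}{(\gamma-1)^2}. \tag{10}$$
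These limits are the covariances of $(Y-\hat Y)/(\gamma-1)$ with $(V_1,V_2,Y)$ and with itself.

Let $\Xi=[\sqrt n\,\hat a,v_1,v_2,y]\in\mathbb R^{n\times4}$. Then $\Gamma_n=\Xi^\top\Xi/n$ converges to the covariance of $(G,S)$ given $M=1$. Also, $\hat\beta^\top b_1=a^\top v_1$ and $\|\hat\beta\|^2=a^\top y$. So the covariance of a non-member's $s_i$ given $\hat\beta$ converges to that of $S$ given $M=0$. Both limits are nonsingular because $\sigma>0$.

Let $\mathcal E$ be the event that both matrices are within $\delta_n$ of their limits and that $\sum m_i\le\bar\rho n$. If $\delta_n\to0$ slowly, then $P(\mathcal E)\to1$.

*Step 2: the negative spike.* Let $O_a\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $a^\perp$. Since $a^\top XO=\hat\beta^\top O=0$, we can write $XO=O_aB$ with $B\in\mathbb R^{(n-1)\times d}$.

Change variables from $(X,v_2,y)$ to $(X,v_2,a)$. The Jacobian is $\det(XX^\top)$. The density of the label noise depends on $X$ only through $Xb_1=v_1$ and $X\hat\beta=y$. Hence, given $(a,\hat\beta,v_1,v_2,y)$, the law of $B$ is the standard Gaussian law reweighted by
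$$\det(XX^\top)=\frac{\|\hat\beta\|^2}{\|a\|^2}\det(cc^\top+BB^\top),\qquad c=O_a^\top Xb_2 .$$
Here $b_2$ is the normalized projection of $b_1$ onto $\hat\beta^\perp$, so $c$ is fixed by the conditioning.

Rotate $c$ onto the last coordinate and apply Gram–Schmidt to the rows. For Gaussian $B$, the last determinant is distributed as $(\|c\|^2+\chi^2_{d-n+2})\prod_{j=d-n+3}^{d}\chi^2_j$, with independent factors. The normalized weight thus has second moment at most $\prod_{j=d-n+2}^d(1+2/j)=O(1)$.

Let $P^\circ$ be the law with the weight removed. By Cauchy–Schwarz, $P(E)\le CP^\circ(E)^{1/2}$ for every event $E$. Under $P^\circ$, the columns of $XO$ are conditionally independent with law $\nu_{\hat a}$. Non-members are independent of the training set. So, given $(m,g,s,W,\Gamma_n)$, the columns of $A$ are independent with law $\nu_{g/\sqrt n}$. This agrees with $Q$ when $\|g\|^2\le\bar\rho n$.

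*Step 3: the rows.* Rotating $(X,v_2,y)$ on the left preserves its law and leaves $\hat\beta$ and $\Gamma_n$ unchanged. Hence, given $(m,W,\Gamma_n)$, we have $\Xi=\sqrt n\,H\Gamma_n^{1/2}$, where $H$ is a uniform orthonormal $4$-frame.

A block $\Theta$ of $k\le\bar\rho n$ rows of $\sqrt nH$ has density proportional to $\det(I-\Theta^\top\Theta/n)^{(n-k-5)/2}$ on $\Theta^\top\Theta\prec nI$ [17, Ch. 7]. In terms of the eigenvalues $\theta_j$ of $\Theta^\top\Theta$, its ratio to the standard Gaussian density is proportional to
$$\prod_{j=1}^4(1-\theta_j/n)_+^{(n-k-5)/2}e^{\theta_j/2}.$$
This product is largest at $\theta_j=k+5$. It is within a constant factor of its maximum when all $|\theta_j-k|\le C\sqrt n$, an event of Gaussian probability at least $1/2$. The ratio has mean one, so it is bounded by a constant.

On $\mathcal E$, the covariance of each row is within $o(1)$ of its nonsingular value under $Q$. The conditional likelihood ratio of $(g,s)$ with respect to $Q(\cdot\mid m)$ therefore has second moment $e^{o(n)}$. Step 2, Cauchy–Schwarz and Jensen's inequality give, for every event $E$,
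$$P(E\cap\mathcal E)\le e^{o(n)}\Big(Q(E)^{1/4}+Q(\|g\|^2>\bar\rho n)^{1/4}\Big). \tag{11}$$
This proves tameness in the known setting.

*Step 4: the hidden setting.* Let $P_0$ be the known setting with $\beta=0$ and noise variance $1+\sigma^2$, and take its reference model as $Q$. Let $X_D$ be the full $n\times D$ design. The laws $P$ and $P_0$ differ only in the conditional covariance of the labels. Hence
$$\mathrm{KL}(P\|P_0)=-\frac12\mathbb E\log\det\frac{\sigma^2I+X_DX_D^\top/D}{1+\sigma^2}\le\frac n2\log\frac D{D-n-1}=o(n).$$
The inequality uses concavity of $\log\det$ and $\mathbb E\log\chi_j^2\ge\log(j-2)$.

Under $P$ and given $\beta$, the labels are $X\beta_p$ plus Gaussian noise that is independent of $(X,v_2)$ and has variance tending to $1+\sigma^2$. Since $\|X\beta_p\|=o_P(\sqrt n)$, the limits of Step 1 hold under $P$ too, and $P(\mathcal E)\to1$. If $Q(E)$ is exponentially small, then so is $P_0(E\cap\mathcal E)$, by (11). Inequality (4), with $P_0$ in place of $Q$, gives $P(E\cap\mathcal E)\to0$. ∎

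*Proof of Theorem 3.2.* First let $\alpha>0$ and let $\lambda^*$ be unique. The law of $(m_i,\bar m_i)$ does not depend on $i$. So Lemmas B.6 and B.4(1) give
$$\liminf\mathbb E(m_1-\bar m_1)^2\ge\mathrm{mse}(\lambda^*). \tag{12}$$

For the attack, take $K$ large and $t'=\gamma(1-1/K)$. Choose $\alpha'<\alpha$ close to $\alpha$ such that $\Psi_{\alpha',t'}$ has a unique maximizer. For each block $b$, apply Lemma B.4(2) to the rows $\mathcal I$ and the columns outside $b$. This provides the vectors $e_b$ of Lemma B.5, with some value $q'$. Put $\lambda'=\gamma q'/(1-q')$. Uniqueness of $\lambda^*$ implies that $\lambda'\to\lambda^*$ as $K\to\infty$ and $\alpha'\to\alpha$.

Evaluate the bounded continuous function $\varphi_{\lambda'}$ at $(s_i,T_i)$, and call the result $\hat m_i$. By Lemma B.5, its average squared error over $\mathcal I^c$ tends to $\mathrm{mse}(\lambda')$. By (12) and the orthogonality property of conditional expectation,
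$$\limsup\frac1{|\mathcal I^c|}\sum_{i\in\mathcal I^c}\mathbb E(\bar m_i-\hat m_i)^2\le\mathrm{mse}(\lambda')-\mathrm{mse}(\lambda^*).$$
The right side can be made arbitrarily small, and the empirical law of $(m_i,\hat m_i)$ tends to that of $(M,\varphi_{\lambda'})$. Hence $(m_1,\bar m_1)$ converges in law to $(M,\varphi_{\lambda^*})$. Proposition 3.1, applied to both problems, gives $\mathrm{Adv}_n^*\to\mathrm{Adv}(\lambda^*)$.

*Part 1.* Generic uniqueness was shown after (3). The function $\mathrm{Adv}(\lambda)$ is continuous, and it is nondecreasing by data processing. An adversary may ignore candidates, so $\mathrm{Adv}_n^*$ is nondecreasing in $N$ up to $o(1)$. For $\alpha>0$, approximate $\alpha$ from both sides by values with unique maximizers.

*Part 2.* If $\alpha=0$, then (3) gives $\lambda^*=0$. Comparison with small positive $\alpha$ gives (12). By Steps 1 and 3 above, $(m_1,s_1)$ converges in law to $(M,S)$. The estimator $\varphi_0(s_1)$ therefore attains (12), and we conclude as before.

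If $\alpha>0$, every maximizer is positive, so it suffices to show that $\mathrm{Adv}(\lambda)>\mathrm{Adv}(0)$ for $\lambda>0$. Write $\mathrm{Adv}(\lambda)=\mathbb E_0(L-1)_+$, where $L$ is the likelihood ratio of $(S,T_\lambda)$. Given $S$, the variance of $T_\lambda$ is larger under $M=1$, so $L$ is unbounded in $T_\lambda$. Conditional Jensen's inequality is therefore strict on the event $\mathbb E_0[L\mid S]\le1$, which has positive probability.

*Part 3.* In the hidden setting, $V_1$ and $V_2$ are irrelevant. The covariances of $(S_3/\sigma_1,T_\lambda)$ given $M=0$ and $M=1$ are
$$\Sigma_0=\begin{pmatrix}\frac1{\gamma-1}&0\\0&1\end{pmatrix},\qquad\Sigma_1=\begin{pmatrix}1&\sqrt{\lambda(1-1/\gamma)}\\\sqrt{\lambda(1-1/\gamma)}&1+\lambda\end{pmatrix}.$$
The characteristic polynomial of $\Sigma_0^{-1}\Sigma_1$ is (2). ∎

### B.3 Proof of Theorem 4.1

Fix $\kappa=\lambda/\gamma>0$. Put $\vartheta=(\gamma-1)(1+\kappa)$ and $b=\vartheta+\kappa$. The condition $\gamma\ge2$ means $\vartheta\ge1+\kappa$. We show that both $\mathcal J$ and $\mathrm{Adv}$ strictly increase with $\gamma$ at fixed $\kappa$.

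*Step 1: $\mathcal J$ increases.* Write $S$ for $S_3/\sigma_1$, and put $\tau=(\sqrt{\gamma-1}\,S+\sqrt\kappa\,T_\lambda)/\sqrt{1+\kappa}$. Under both hypotheses, $\tau-\sqrt\vartheta S\sim\mathcal N(0,\kappa)$. Under $M=1$, this difference is independent of $S\sim\mathcal N(0,1)$. Under $M=0$, it is independent of $\tau\sim\mathcal N(0,1)$. The likelihood ratio and the posterior are therefore
$$L=\vartheta^{-1/2}e^{(\tau^2-S^2)/2},\qquad\varphi=\frac{\pi L}{\pi L+1-\pi}.$$
Gaussian conditioning gives $\mathbb E_1[G\mid S,\tau]=\tau/\sqrt{b+1}$.

Under $M=1$, write $\tau=\sqrt b\,\zeta_1$ and $S=(\sqrt\vartheta\,\zeta_1+\sqrt\kappa\,\zeta_2)/\sqrt b$, with $\zeta_1,\zeta_2$ independent standard Gaussians. Then
$$\mathcal J=\pi\,\frac b{b+1}\,\mathbb E_1[\zeta_1^2\varphi].$$
It suffices to show that the last expectation is nondecreasing in $\vartheta$. At fixed $(\zeta_1,\zeta_2)$,
$$2b\,\partial_\vartheta\log L=\tau^2-\frac{\tau S}{\sqrt\vartheta}+S^2-\frac b\vartheta\ \ge\ \Big(1-\frac1{4\vartheta}\Big)(\tau^2-2).$$
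Here we completed the square in $S$ and used $b/\vartheta\le2-1/\vartheta$.

We have $\partial_\vartheta\varphi=\varphi(1-\varphi)\,\partial_\vartheta\log L$ and $\varphi(1-\varphi)L=\frac{1-\pi}\pi\varphi^2$. So it suffices to prove $\mathbb E_0[k(\tau)\varphi^2]\ge0$, where $k(\tau)=\tau^2(\tau^2-2)$. Note that $\mathbb E_0k=1$ and $k\ge-1$.

The function $\varphi^2$ is a positive mixture of indicators $\mathbf 1[\tau^2-S^2>c]$. Let $P_c(\tau)$ be the probability of this event given $\tau$ and $M=0$. We show that $\mathbb E_0[kP_c]\ge0$ for every $c$. Write $\sqrt\vartheta S=\tau+\sqrt\kappa\,\zeta$, with $\zeta$ an independent standard Gaussian.

If $c\ge0$, the event requires $\tau^2>c$. It says that $\sqrt\kappa\zeta$ lies within $\sqrt{\vartheta(\tau^2-c)}$ of $-\tau$. This radius has derivative at least $1$ in $|\tau|$, so $P_c$ is nondecreasing in $|\tau|$. Hence $\mathbb E_0[kP_c]\ge P_c(\sqrt2)\,\mathbb E_0k\ge0$.

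If $c<0$, put $a=(\sqrt{1+\kappa}-1)/\sqrt\kappa\in(0,1)$. Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and tail. For $|\tau|\ge1$,
$$1-P_c(\tau)\le\Pr\big(|\tau+\sqrt\kappa\zeta|\ge\sqrt{1+\kappa}\,|\tau|\;\big|\;\tau\big)\le\bar\Phi(a)+\bar\Phi(1/a)\le\tfrac12 .$$
The last step uses $\bar\Phi(1/a)=\int_0^ay^{-2}\phi(1/y)\,dy\le\int_0^a\phi(y)\,dy$, which follows from $x\le\sinh x$ at $x=\log y^{-2}$. Therefore
$$\mathbb E_0[kP_c]\ge\tfrac12\mathbb E_0k_+-\mathbb E_0k_-=\tfrac12(1-\mathbb E_0k_-)\ge0.$$

*Step 2: the maximizer increases.* By (3), the $\kappa$-derivative of $\Psi(\gamma\kappa)/\gamma$ is $\frac12(\alpha\mathcal J-\kappa/(1+\kappa))$. By Step 1, it is strictly increasing in $\gamma$. So any selection $\kappa^*=\lambda^*/\gamma$ of maximizers is nondecreasing.

Since $\kappa^*>0$, we get $\lambda^*\to\infty$ as $\gamma\to\infty$. Estimating $G$ by $T_\lambda/\sqrt\lambda$ shows that $\mathcal J\ge\pi-1/\lambda$. Hence $\kappa^*/(1+\kappa^*)=\alpha\mathcal J\to\rho$, that is, $1+\kappa^*\to1/(1-\rho)$.

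*Step 3: the advantage increases.* The roots of (2) satisfy
$$x_+x_-=\vartheta>1,\qquad(x_+-1)(1-x_-)=\kappa,\qquad\frac{(x_++x_-)^2}{x_+x_-}=\frac{(1+\kappa)\gamma^2}{\gamma-1}.$$
Thus $x_+>1>x_-$. At fixed $\kappa$, both $x_+/x_-$ and $x_+$ strictly increase on $\gamma\ge2$.

Choose coordinates $w$ in which the member law is $\mathcal N(0,I_2)$ and the non-member law is $\mathcal N(0,\mathrm{diag}(1/x_+,1/x_-))$. The optimal test answers "non-member" on
$$\mathcal R=\{(x_+-1)w_1^2-(1-x_-)w_2^2<\log\vartheta\}.$$
Use the same region at a larger value of $\gamma$, with roots $\tilde x_\pm$. Its probability for members is unchanged. Its probability for non-members becomes
$$\Pr\big((x_+-1)\zeta_1^2<(1-x_-)(\tilde x_+/\tilde x_-)\zeta_2^2+\tilde x_+\log\vartheta\big),$$
which is strictly larger than before. So the advantage strictly increases with $\gamma$ at fixed $\kappa$. It is also nondecreasing in $\kappa$, and Step 2 completes the proof. ∎

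### B.4 Proof of Theorem 4.2

The function $\mathrm{Adv}(\lambda)$ does not depend on $\pi$ or $\alpha$, and it tends to $1$ as $\lambda\to\infty$. It suffices to show that $\lambda^*\to\infty$ above the threshold and $\lambda^*\to0$ below it.

Let $v=\mathrm{Var}(G\mid S,M=1)>0$ and $\Lambda=\log(1/\pi)$. The chain rule gives
$$\Psi(\lambda)=\frac\gamma2\log\Big(1+\frac\lambda\gamma\Big)-\frac\rho2\log(1+v\lambda)-\frac{(1-\rho)\lambda}2-\alpha I(M;T_\lambda\mid S). \tag{13}$$
The entropy of $M$ is at most $\pi(\Lambda+1)$, so
$$\Psi\Big(\frac1{1-\rho}\Big)\ge\frac{\gamma-1}2\log\frac1{1-\rho}-\Lambda-O(1).$$
This tends to infinity if $\gamma>1+2/c$, and also if $\pi$ is fixed. Since $\Psi(\lambda)\le\frac\gamma2\log(1+\lambda/\gamma)$, it forces $\lambda^*\to\infty$.

Now let $\gamma<1+2/c$. Suppose first that $\lambda^*$ has a finite limit along a subsequence. Then $\varphi_{\lambda^*}\to0$ under $M=1$, because $\pi\to0$. By (3) and dominated convergence,
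$$\frac{\lambda^*}{\gamma+\lambda^*}=\rho\,\mathbb E_1\big[\varphi_{\lambda^*}\,\mathbb E_1[G\mid S,T_{\lambda^*}]^2\big]\to0 .$$
So that limit is zero.

It remains to exclude $\lambda=\lambda^*\to\infty$. The event $|T_\lambda|>\lambda^{1/4}$ has probability $1-o(1)$ given $M=1$. Its unconditional probability is at most $\pi+2e^{-\sqrt\lambda/2}$. Now $I(M;S,T_\lambda)$ is at least $\pi$ times the divergence of the member law from the unconditional law, while $I(M;S)=O(\pi)$. By (4),
$$\alpha I(M;T_\lambda\mid S)\ge(1-o(1))\min(\Lambda,\sqrt\lambda/2)-O(1).$$
The other terms of (13) sum to at most $\frac{\gamma-\rho}2\log\lambda-\frac{(1-\rho)\lambda}2+O(1)$. This is at most $O(\log\lambda)$. Maximizing over $\lambda$ shows that it is also at most $(\frac{(\gamma-1)c}2+o(1))\Lambda$. Since $(\gamma-1)c/2<1$, we get $\Psi(\lambda^*)\to-\infty$, which contradicts $\Psi(0)=0$. ∎

### B.5 Proof of Proposition 5.1

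We have $\|\beta_p\|\to r$ and $\|\beta_{\bar p}\|\to r'$. The attack does not use $\beta$, so we may condition on $\beta$ and analyze it in the known setting.

Let $\mathcal I=\{i>N/2\}$ and $\tilde v_i=x_{i,p}^\top b_2$, with $b_2$ as in Lemma B.6. Since $\Pi=b_2b_2^\top+OO^\top$,
$$U=\Big(\frac1n\sum_{i\in\mathcal I}\hat y_i\tilde v_i\Big)\tilde v_1-\frac{\|\hat y_{\mathcal I}\|\,\|\hat w\|}n\,T_1 .$$
Here $\hat w$ and the coordinate $T_1$ come from Lemma B.5, with one block and the unit vector $\hat y_{\mathcal I}/\|\hat y_{\mathcal I}\|$.

The variable $\tilde v_i$ is a linear function of $s_i$. By (10), its coefficients converge to those of
$$\tilde V=\frac{V_1-rS_3/(\gamma\sigma_0^2)}{\sqrt{1-r^2/(\gamma^2\sigma_0^2)}}.$$
Note that $\mathbb E_0[\tilde VS_3]=0$. By tameness, Lemma B.5 and exchangeability within $\mathcal I^c$, the triple $(m_1,\hat y_1,U)$ converges in law to $(M,S_3,U_\infty)$, where
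$$U_\infty=\frac\rho2\Big(\mathbb E_1[Y\tilde V]\,\tilde V-\gamma\,\mathbb E_1[YG]\,G\Big)-c_0Z$$
for a constant $c_0>0$.

Given $M$, the pair $(S_3,U_\infty)$ is a nondegenerate centered Gaussian. Its coordinates are independent when $M=0$. To find their covariance when $M=1$, put $x=r^2/\gamma$, so that $\sigma_1^2=x+(\gamma-1)\sigma_0^2$. Then
$$\mathbb E_1[Y\tilde V]^2=\frac{x(\sigma_0^2-x)^2}{\sigma_0^2(\gamma\sigma_0^2-x)},\qquad\mathbb E_1[YG]^2=\frac{(\gamma-1)^2\sigma_0^4}{\gamma\sigma_0^2-x}.$$
The covariance therefore equals $\frac\rho2(r^2-\sigma_1^4/\sigma_0^2)$, which is nonzero by assumption.

Choose $y_0\ne0$ at which the two densities of $S_3$ agree. Given $S_3=y_0$, the two laws of $U_\infty$ have different means. So the joint likelihood ratio $L$ takes values on both sides of $1$ on the line $S_3=y_0$, and by continuity on nearby lines. Conditional Jensen's inequality is then strict:
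$$\mathbb E_0(L-1)_+>\mathbb E_0\big(\mathbb E_0[L\mid S_3]-1\big)_+=\mathrm{TV}\big(\mathcal N(0,\sigma_0^2),\mathcal N(0,\sigma_1^2)\big).$$
The region $\{L>1\}$ is quadratic and its boundary has measure zero. The corresponding test on $(\hat y_1,U)$ thus attains the left side in the limit. ∎
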